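# A Short Proof of the Error Bound for Damped Communication-Efficient Updates in Sparse Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data are spread over many machines, a sparse linear model can be updated by minimizing a local surrogate that uses one global gradient. Lu, Curtin, Raff, Ferraro and Holt bound the statistical error of a damped update of this kind, proxCSL. Their argument relies on restricted strong convexity, Lipschitz Hessians, and earlier theorems on regularized and surrogate estimators. We show that the damping term makes all of these unnecessary. From the same guarantee for the initial estimator, the optimality condition and one gradient estimate give a sharper bound, valid for every value of the penalty. If restricted strong convexity does hold, a few more lines make the constants uniform as the damping vanishes. We also show that an intermediate theorem of the original argument is false as printed, and we prove a corrected version.

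## 1 Introduction

Many classification datasets no longer fit on one machine, and sending information between machines can cost more than the computation itself. A common remedy is to merge locally trained models once and then refine the result with a few global updates. In the *communication-efficient surrogate likelihood* (CSL) approach, an update minimizes the loss on one machine, corrected by the gradient of the full loss [4, 10, 12].

Such updates can diverge when the local sample is small. The proxCSL method of Lu et al. [6] therefore damps them with a quadratic term, as was also done in [2, 10]. The main statistical theorem of that paper [6, Theorem 4] bounds the error of the model obtained by one-shot merging followed by one update. Its proof adapts the theory of *undamped* updates, in which all curvature must come from the data.

In this work we take the curvature from the damping term. The proof then reduces to two short lemmas, which hold for any starting point. Neither involves a Hessian or a cone condition, and the only outside result they use is McDiarmid's inequality. Inserting the accuracy of the starting point gives the main theorem with three of its five assumptions removed (Theorem 2). We then treat vanishing damping (Theorem 3) and correct the intermediate result [6, Theorem 3], which our proof does not use.

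## 2 Background and Related Work

### 2.1 Sparse logistic regression

Let $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i\le N$, be i.i.d. samples. Write $\ell(y,z)=\log(1+e^z)-yz$ and $\sigma(z)=1/(1+e^{-z})$. The global loss and its gradient are

$$\mathcal L(w)=\frac1N\sum_{i=1}^N\ell(y_i,x_i^\top w),\qquad \nabla\mathcal L(w)=\frac1N\sum_{i=1}^N\big(\sigma(x_i^\top w)-y_i\big)x_i .$$

We keep the $L_1$ penalty separate from the loss. As in [6, Section 4], the target $w^*$ minimizes the population risk $\mathbb E\mathcal L$. Its support is $S$, and $s=|S|\ge1$.

We use the first two assumptions of [6] throughout:

1. The design is sub-Gaussian: $\mathbb E\exp\big((u^\top x_i)^2/K^2\big)\le2$ for every unit vector $u$.
2. Its entries are bounded: $\|x_i\|_\infty\le B$.

### 2.2 One-shot estimation

The data are divided into partitions of $n$ samples each, and $\mathcal L_1$ denotes the average loss on the first partition. We allow $d>n$. The optimal weighted average (OWA) of Izbicki and Shelton [3] fits a model on each partition and then learns a linear combination $\hat w_{\rm owa}$ of these models.

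Its guarantee involves a confidence parameter $t$ and the condition number $\kappa=\alpha_{\rm hi}/\alpha_{\rm lo}\ge1$ of the loss at $w^*$. We abbreviate

$$\rho=\sqrt{\kappa\,d\,t/n}.$$

### 2.3 Communication-efficient updates

Given a starting point $\hat w$, a penalty $\lambda\ge0$ and a damping parameter $\alpha>0$, the proxCSL update $\tilde w$ is the unique minimizer of

$$\mathcal L_1(w)+\big(\nabla\mathcal L(\hat w)-\nabla\mathcal L_1(\hat w)\big)^\top w+\frac\alpha2\|w-\hat w\|_2^2+\lambda\|w\|_1. \tag{1}$$

For $\hat w=\hat w_{\rm owa}$, Theorem 4 of [6] asserts that

$$\|\tilde w-w^*\|_2=O(E),\qquad E=\sqrt{\frac{s\log d}{n}}+s\rho\sqrt{\log d}+\sqrt s\,\rho, \tag{2}$$

with probability at least $(1-e^{-t})(1-c_1e^{-c_2n})$, where $t,c_1,c_2$ are constants.

Two points about this statement need comment. The first probability factor is printed there as $1-t$. It is the success probability of OWA, which we write as in [6, Theorem 1]. Also, the statement does not specify $\lambda$. Its proof bounds the error by a multiple of $\sqrt s\lambda$, so it concerns penalties with $\sqrt s\lambda=O(E)$. Some upper limit is unavoidable, since $\tilde w=0$ for large $\lambda$. We prove (2) for every penalty in this range.

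### 2.4 Challenges for analyzing CSL-like methods

**Curvature.** The loss $\mathcal L_1$ is flat in some directions when $d>n$. Jordan, Lee and Yang [4] and Wang et al. [12] choose $\lambda$ large enough to force the error into a cone, and assume strong convexity on that cone, following [1, 8]. Lu et al. do the same. The objective (1), however, is $\alpha$-strongly convex in every direction.

**Gradient mismatch.** The proofs in [4, 12] expand the local and global gradients around $w^*$, bound the remainders, and show that the two Hessians are close entrywise. Lu et al. import these steps from [4]. They then need the initial error in the $L_1$ norm, and use $\|\hat w-w^*\|_1\le\sqrt s\|\hat w-w^*\|_2$. This can fail when $\hat w$ is not supported on $S$. We avoid all of these steps by working in the Euclidean norm.

**Closest techniques.** The analysis nearest to ours in spirit is that of Fan, Guo and Wang [2], who view (1) as an inexact proximal point step [9]. They prove contraction toward the full-data solution, assuming that the full objective is locally strongly convex and that the Hessians are close in operator norm. The bound (2) does not require contraction, which is why a shorter argument suffices.

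Our tools are classical. Lemma 1 is a form of the nonexpansiveness of proximal maps [9], proved by testing the optimality condition against the error, as in [5]. The net argument in Lemma 2 is standard [11, Chapter 4], and Theorem 3 uses the cone argument of [1, 8]. Our contribution is the observation that these tools are enough for (2).

## 3 A direct analysis of the damped update

Write $\delta_0=\hat w-w^*$ and $\delta=\tilde w-w^*$ for the errors before and after the update. The gradient at $w^*$ of the first two terms of (1) is

$$g=\nabla\mathcal L(w^*)+\big[\nabla\mathcal L(\hat w)-\nabla\mathcal L(w^*)\big]-\big[\nabla\mathcal L_1(\hat w)-\nabla\mathcal L_1(w^*)\big]. \tag{3}$$

We first bound $\delta$ in terms of $g$, and then bound $g$.

**Optimality.** The first step is deterministic.

**Lemma 1.** *For every $\hat w$, $\lambda\ge0$ and $\alpha>0$,*

$$\|\delta\|_2\le\|\delta_0\|_2+\frac{\|g\|_2+\sqrt s\,\lambda}{\alpha}.$$

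*Proof.* Since $\tilde w$ minimizes (1), there is a subgradient $z$ of $\|\cdot\|_1$ at $\tilde w$ with

$$\nabla\mathcal L_1(\tilde w)-\nabla\mathcal L_1(w^*)+\alpha(\delta-\delta_0)=-g-\lambda z. \tag{4}$$

We have $|z_j|\le1$ for all $j$, and $z_j\delta_j=|\delta_j|$ for $j\notin S$. Put $b=\delta^\top\big(\nabla\mathcal L_1(\tilde w)-\nabla\mathcal L_1(w^*)\big)$, which is nonnegative by convexity. Taking the inner product of (4) with $\delta$ gives

$$b+\alpha\|\delta\|_2\big(\|\delta\|_2-\|\delta_0\|_2\big)\le-g^\top\delta+\lambda\big(\|\delta_S\|_1-\|\delta_{S^c}\|_1\big). \tag{5}$$

The right side is at most $(\|g\|_2+\sqrt s\lambda)\|\delta\|_2$. If $\delta\neq0$, drop $b$ and divide by $\alpha\|\delta\|_2$. ∎

**The gradient.** The second step uses that $\sigma$ is $\frac14$-Lipschitz when $d\le n$, and that $0\le\sigma\le1$ when $d>n$. We also use McDiarmid's inequality [7]: if a function of $N$ independent variables changes by at most $a$ when any one variable is changed, then it exceeds its mean by more than $a\sqrt{N\tau/2}$ with probability at most $e^{-\tau}$.

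**Lemma 2.** *Let $\tau>0$. With probability at least $1-e^{-\tau}-2e^{-n}$, simultaneously for all $\hat w\in\mathbb R^d$,*

$$\|g\|_2\le B\big(1+\sqrt{2\tau}\big)\sqrt{\frac dN}+\begin{cases}8K^2\|\delta_0\|_2,&d\le n,\\[2pt] 8K\sqrt{d/n},&d>n.\end{cases}$$

*Proof.* The vector $\nabla\mathcal L(w^*)$ is an average of $N$ independent vectors of norm at most $B\sqrt d$. They have mean zero because $w^*$ minimizes the population risk. Hence $\mathbb E\|\nabla\mathcal L(w^*)\|_2^2\le B^2d/N$, and McDiarmid's inequality with $a=2B\sqrt d/N$ gives the first term.

Let $X$ be the global or the local design matrix, with $m\in\{N,n\}$ rows. Take a maximal $\frac12$-separated set $U$ of unit vectors. Then $|U|\le5^d$ by comparing volumes, and $\|X\|_{\rm op}\le2\max_{u\in U}\|Xu\|_2$ by maximality. Since $\mathbb E\exp(\|Xu\|_2^2/K^2)\le2^m$, Markov's inequality and a union bound give

$$\Pr\big(\|X\|_{\rm op}^2>8K^2(m+d)\big)\le5^d\,2^m e^{-2(m+d)}\le e^{-n}.$$

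So with probability at least $1-2e^{-n}$, both matrices satisfy $\|X\|_{\rm op}^2/m\le16K^2\max\{1,d/n\}$.

Each bracket in (3) equals $X^\top v/m$, where $v_i=\sigma(x_i^\top\hat w)-\sigma(x_i^\top w^*)$. If $d\le n$, the bound $\|v\|_2\le\frac14\|X\delta_0\|_2$ shows that the bracket has norm at most $4K^2\|\delta_0\|_2$. If $d>n$, the bound $\|v\|_2\le\sqrt m$ shows that it has norm at most $4K\sqrt{d/n}$. ∎

Because the bound is uniform in $\hat w$, the starting point may depend on the data in any way.

## 4 Theoretical Results

It remains to insert the accuracy of the starting point. We use the same published input as Lu et al.

**Theorem 1** ([3, Theorem 4], in the form used in [6]). *For $t>0$, with probability at least $1-e^{-t}$,*

$$\|\hat w_{\rm owa}-w^*\|_2\le c_0\sqrt{\kappa\,d\,t/N}, \tag{6}$$

*where $c_0$ is a constant.*

This result is subject to the regularity conditions of [3] and says nothing about the update. Like [6], we take (6) as given for the initializer, and we use no other property of OWA.

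**Theorem 2** (Main theorem). *Suppose assumptions 1 and 2 hold and $\hat w$ has the guarantee (6). Let $t\ge1$ and $c=2c_0+3B+8K+12K^2c_0$. With probability at least $(1-e^{-t})(1-4e^{-n})$, for all $\lambda\ge0$ and $\alpha>0$,*

$$\|\tilde w-w^*\|_2\le c\rho+\frac{c\rho+\sqrt s\,\lambda}{\alpha}. \tag{7}$$

*In particular, for each fixed $\alpha>0$, the bound (2) holds whenever $\sqrt s\lambda=O(E)$.*

*Proof.* Apply (6) and Lemma 2, both with confidence parameter $t+1\le2t$. Since $n\le N$ and $\kappa\ge1$, they give

$$\|\delta_0\|_2\le c\rho\qquad\text{and}\qquad\|g\|_2\le c\rho \tag{8}$$

with probability at least $1-2e^{-t-1}-2e^{-n}\ge(1-e^{-t})(1-4e^{-n})$. Lemma 1 now gives (7), and (2) follows because $\rho\le E$. ∎

A constant $t<1$ is covered by the case $t=1$. The bound (7) is sharper than (2): for the usual penalty $\lambda=O(\sqrt{\log d/n})$, it is $O(\sqrt{s\log d/n}+\rho)$, with no factor of $s$ or $\log d$ multiplying $\rho$. When $d\le n$, the same proof allows $N$ in place of $n$ in $\rho$.

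**Vanishing damping.** The constant in (7) grows as $\alpha\to0$, whereas the constant in [6] is controlled by a curvature assumption. Under that assumption, (5) gives the same uniformity.

**Definition 1** (Restricted strong convexity [8]). Let $C(S)=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}$. The loss $\mathcal L_1$ is restricted strongly convex with parameter $\mu>0$ and radius $r\in(0,\infty]$ if, for all $v\in C(S)$ with $\|v\|_2\le r$,

$$D(v):=\mathcal L_1(w^*+v)-\mathcal L_1(w^*)-v^\top\nabla\mathcal L_1(w^*)\ge\mu\|v\|_2^2.$$

This is the cone of [8, 12]; the one printed in [6] has $S$ and $S^c$ interchanged. The definition in [6] also takes $r=\infty$, in which case the proviso below is automatic. We allow finite $r$ because the logistic loss grows only linearly and so cannot meet the condition with $r=\infty$.

**Theorem 3.** *Suppose $\mathcal L_1$ satisfies Definition 1, $\lambda>0$ and $\lambda\ge2\|g\|_\infty$. For every $\alpha\ge0$, any minimizer of (1) satisfies*

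$$\|\delta\|_2\le\|\delta_0\|_2+\frac{3\sqrt s\,\lambda}{2(\mu+\alpha)}, \tag{9}$$

*provided the right side is less than $r$.*

*Proof.* We may assume $\|\delta\|_2>\|\delta_0\|_2$. Then the left side of (5) is nonnegative, and its right side is at most $\frac\lambda2(3\|\delta_S\|_1-\|\delta_{S^c}\|_1)$. Hence $\delta\in C(S)$.

Let $a=\min\{\|\delta\|_2,r\}$ and $\theta=a/\|\delta\|_2$. By convexity, $b\ge D(\delta)\ge D(\theta\delta)/\theta\ge\mu a\|\delta\|_2$. Dividing (5) by $\|\delta\|_2$ gives

$$(\mu+\alpha)a\le\alpha\|\delta_0\|_2+\tfrac32\sqrt s\,\lambda.$$

So $a$ is at most the right side of (9). Thus $a<r$, which means $a=\|\delta\|_2$. ∎

On the event (8), Theorem 3 gives (2) with constants independent of $\alpha$, for every penalty with $\sqrt s\lambda=O(E)$ to which it applies. For example, $\lambda=2c\rho$ satisfies $\lambda\ge2\|g\|_\infty$, and the right side of (9) is then at most $c\rho+3c\sqrt s\rho/\mu$. No Lipschitz condition on the Hessian is needed here either.

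**The intermediate bound.** The proof of the main theorem is complete. For comparison, we now examine the step through which Lu et al. reach it. Let $\eta$ be the largest absolute entry of $\nabla^2\mathcal L(w^*)-\nabla^2\mathcal L_1(w^*)$, and let $M$ be the Lipschitz constant in (12) below. Theorem 3 of [6] states that

$$\lambda\ge2\|\nabla\mathcal L(w^*)\|_\infty+2\eta\|\delta_0\|_1+(4M+\alpha)\|\delta_0\|_2^2 \tag{10}$$

implies

$$\|\delta\|_2\le\frac{3\sqrt s\,\lambda}{\sqrt{\mu+\alpha/2}}. \tag{11}$$

Section 5 shows that this implication is false. To correct it, we state the Lipschitz assumption in the form that its proof requires:

$$\big\|\big(\nabla^2f(w^*+v)-\nabla^2f(w^*)\big)v\big\|_\infty\le M\|v\|_2^2 \tag{12}$$

for $f\in\{\mathcal L,\mathcal L_1\}$ and all $v$ on the segment from $0$ to $\delta_0$. (In [6] it is listed for $\mathcal L_1$ and the surrogate, on the cone. The expansion borrowed there from [4] is applied to $\mathcal L_1$ and $\mathcal L$ along this segment.)

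**Corollary 4.** *Assume Definition 1 and (12), let $\lambda>0$, and put*

$$G=\|\nabla\mathcal L(w^*)\|_\infty+\eta\|\delta_0\|_1+M\|\delta_0\|_2^2.$$

*Each bound below holds provided its right side is less than $r$.*

*(a) If $\lambda\ge2G$, and in particular under (10), then (9) holds.*

*(b) If $\lambda\ge2G+2\alpha\|\delta_0\|_\infty$, then $\|\delta\|_2\le\dfrac{3\sqrt s\,\lambda}{2(\mu+\alpha)}$.*

*Proof.* As in [4], write each bracket of (3) as $\int_0^1\nabla^2f(w^*+u\delta_0)\delta_0\,du$. By (12), this differs from $\nabla^2f(w^*)\delta_0$ by at most $\int_0^1Mu\|\delta_0\|_2^2\,du=\frac M2\|\delta_0\|_2^2$ in each coordinate. Hence $\|g\|_\infty\le G$, and Theorem 3 gives (a).

The proof of Theorem 3 uses $g$ and $\delta_0$ only through (4). That equation is unchanged when $(g,\delta_0)$ is replaced by $(g-\alpha\delta_0,0)$, and this replacement gives (b). ∎

## 5 A one-dimensional counterexample

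Take $d=s=1$, $x_i=1$ and $\Pr(y_i=1)=0.99$. Then $w^*=\log99$ and $h:=\sigma'(w^*)=0.0099$. Set $\alpha=h$.

Both losses have second derivative $\sigma'$, so $\eta=0$. Since $|\sigma''|\le\sigma'\le\frac14$, condition (12) holds everywhere with $M=1$. For the same reason, $\sigma'(w^*+v)\ge he^{-|v|}$, so Definition 1 holds with $\mu=h/4$ and $r=\log2$. The cone printed in [6] is $\{0\}$ here, so the assumptions also hold exactly as printed. The right side of (11) is $\lambda\sqrt{12/h}<35\lambda$.

Consider a sample whose label mean is $0.99$, so that $g=\nabla\mathcal L(w^*)=0$. For small $\delta_0$ and $\lambda$ the minimizer is positive, and (4) reads

$$\sigma(w^*+\delta)-\sigma(w^*)+h\delta=h\delta_0-\lambda.$$

Hence $\delta=(1+o(1))(h\delta_0-\lambda)/(2h)$ as $(\delta_0,\lambda)\to0$.

**Damping contributes a first-order term.** Take equality in (10), so that $\lambda=(4+h)\delta_0^2$, and let $\delta_0\downarrow0$. Then $\delta\sim\delta_0/2$, whereas (11) claims $\delta=O(\delta_0^2)$. A term linear in $\delta_0$ must therefore appear in the conclusion or in the hypothesis, as it does in the two parts of Corollary 4.

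**The square root must be removed.** Take $\delta_0=0$ and let $\lambda\downarrow0$. Then (10) holds, but $|\delta|\sim\lambda/(2h)>50\lambda$, which contradicts (11).

For fixed small parameters, both violations are strict. By continuity they persist when the label mean is near $0.99$ and $\lambda$ is increased by $2|\nabla\mathcal L(w^*)|$. They therefore occur with probability tending to one as $N\to\infty$.

## 6 Conclusion

We have derived the error bound for proxCSL from the optimality condition of the damped objective and a Euclidean estimate of one gradient. The argument needs fewer assumptions than the original and gives a smaller bound. Restricted strong convexity is needed only to keep the constants bounded as the damping vanishes.

Both (2) and (7) are stability statements: they limit how much accuracy an update can lose, and neither shows that it improves on its starting point. Proving an improvement requires comparing the local and global Hessians, as in Corollary 4(b) and [2, 4, 12].
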